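\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tp}{top}

\title{Cold Start in Online Recommendation Systems:\\ A Classification of All Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online recommendation with $m$ randomly arriving users, $n$ items, noisy ratings, and no item shown twice to the same user. Existing regret analyses each postulate a particular structure on the preferences. We treat all structures at once, a structure being any family of preference matrices closed under deleting, duplicating and relabelling users and items. With polynomially many users, the number of visits per user after which regret is a small fraction of the horizon has only four possible orders: $1$, $\log n$, $\sqrt n$ (up to a factor $\sqrt{\log n}$), and $n$. Three forbidden submatrix patterns decide which one applies. A fourth pattern, of size $2\times2$, completes an exact description of the structures for which this number is bounded throughout the regime $m\ge n$. A single algorithm, which is told nothing about the structure, attains all the upper bounds. The orders $1$ and $\log n$ are attained in polynomial time.
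\end{abstract}

\section{Introduction}

Collaborative filtering uses the ratings of some users to serve others. It can succeed only if preferences have some structure. The theory has so far proceeded one structure at a time: user clusters, item clusters, low doubling dimension, low rank. Each has its own algorithm, and each is a sufficient condition for success. It has remained unclear what is necessary.

We work in the online model of Ariu, Ryu, Yun and Prouti\`ere \cite{ariu}. In each of $T$ rounds, one of $m$ users arrives at random and is shown one of $n$ items that she has not yet seen. She likes it with an unknown probability. Ariu et al.\ ask how the structure of these probabilities can best be learnt and exploited. They answer for three structures and propose the study of others, a direction also raised in \cite{bk,kb}.

This paper considers every structure. Its measure of difficulty is the \emph{cold-start time} \cite{bsv,bk}: the number of visits per user beyond which regret can be kept below $\delta T$, for a small fixed $\delta$. Our results are as follows.

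(i) \emph{There are exactly four types of structures.} The type is decided by the submatrices that the structure allows (see \S\ref{sec:models}). The lower bounds in the table hold for every $m$. The constant $C$ depends on the structure and on $\delta$.
\begin{center}
\begin{tabular}{clll}
\toprule
Type & Patterns & Cold-start time & Upper bound holds for\\
\midrule
1 & no ladder & $\Theta(1)$ & $m\ge Cn^2\log n$\\
2 & a ladder, no niche & $\Theta(\log n)$ & $m\ge n^C$\\
3 & a niche, not unstructured & $\Omega(\sqrt n)$, $O(\sqrt{n\log n})$ & $m\ge n^C$\\
4 & unstructured & $\Theta(n)$ & all $m$\\
\bottomrule
\end{tabular}
\end{center}
For type 3, the exponent of the population must depend on the structure. For semialgebraic models, such as logistic matrix factorization, $m\ge n$ suffices.

(ii) \emph{The cold-start time is bounded over all $m\ge n$ if and only if the structure has no ladder and no disguise}, a disguise being a certain $2\times2$ matrix. With a disguise, a bounded cold start requires of order $n^2$ users. The population in the first row of the table is then optimal up to $\log n$.

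(iii) \emph{Knowing the structure does not change these orders.} One algorithm, whose only inputs are $m,n,T,\delta$, achieves all the upper bounds. For types 1 and 2, polynomial time suffices.

(iv) \emph{Satisficing regret}, the weaker criterion used in \cite{ariu} for unclustered items, is sublinear as soon as $m$ and $T/m$ grow, if and only if the type is at most 3.

Our guarantees are of the form $R\le\delta T$, with constants obtained by compactness. They do not replace the finer rates known for particular models.

The main difficulty lies in the upper bounds. A user who comes a bounded number of times must be given nearly her best items out of $n$, so predictions that are accurate on average over the catalogue are of no use. No rating can be repeated to reduce its noise. There is also no model to fit, since all we know is that some pattern is absent. We show that this absence turns average accuracy into a one-sided guarantee that holds for many items simultaneously. We then reach average accuracy with short questionnaires built from observable statistics. All proofs are in the appendix.

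\section{Related Work}

The no-repetition constraint has been analyzed for clustered users or items \cite{bcs,ariu,bk,kb,pal}, for perturbed biclusterings \cite{pasteris}, and for item spaces of bounded doubling dimension \cite{bsv}. The last paper introduced the cold-start time. Low-rank models have mostly been studied with repetitions allowed and under incoherence assumptions \cite{jain,jedra}. None of these works gives a necessary and sufficient condition. For offline completion with a given hypothesis class, such a condition appears in \cite{cm}.

The closest classification is that of Devale, Phillips and Ramaswami \cite{devale} for self-directed apple tasting, which builds on \cite{raman}. There, one learner faces a \emph{known} class of \emph{binary} hypotheses. In the realizable case, its number of mistakes is $\Theta(1)$, unbounded but $O(\log n)$, $\widetilde\Theta(\sqrt n)$, or $\Theta(n)$. The VC dimension and a star number \cite{hy} appear in that classification, and they are the binary counterparts of our unstructured and niche patterns. In our problem the class is unknown and real-valued, and it must be learnt from a few noisy ratings of each of many users. The population size, and hence (ii) and (iii), has no counterpart for a single learner. Our logarithmic type is also a different phenomenon: it needs three distinct success rates, so it does not occur for binary classes.

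For a single bandit with a known reward class, learnability is characterized in \cite{hw}, and no combinatorial dimension characterizes it in general \cite{brukhim}. Forbidden patterns suffice here because structures are closed under deleting items.

We borrow several tools. Decision-tree questionnaires are an established heuristic for cold start \cite{golbandi}. Our potential arguments adapt correlation rounding \cite{brs,rt}. Ramsey's theorem is used to separate stars from thresholds in \cite{li}. Lemma~\ref{lem:halving} is a form of median elimination \cite{evendar,zhou}, and the algorithm of \S\ref{sec:efc} uses uniform exploration in the manner of \cite{langford}. Lemma~\ref{lem:nets} is essentially known \cite{abch,my,hks} (see also \cite{aiyer}), and we prove the version that we need.

\section{Models and Preliminaries}\label{sec:models}

There are $n\ge2$ items and $m$ users. The rating of item $i$ by user $u$ is $X_{iu}\sim\mathrm{Ber}(\rho_{iu})$, independently over pairs, and the matrix $\rho\in[0,1]^{n\times m}$ is unknown. In round $t\le T$, a user $u_t$ is drawn uniformly and independently. The algorithm recommends an item $i_t$ that she has not received, and observes $X_{i_tu_t}$. A user who has received all items gets nothing. Algorithms know $m,n,T$ and may be randomized.

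Let $N_u$ be the number of visits of $u$, and let $\tau=T/m$. An Oracle gives $u$ her $N_u\wedge n$ best items. The regret of an algorithm $\pi$ is
\[
R^\pi(T)=\EE\Big[\sum_u\ \max_{|S|=N_u\wedge n}\ \sum_{i\in S}\rho_{iu}-\sum_{t=1}^T\rho_{i_tu_t}\Big].
\]

\subsection{Problem structures and cold-start time}

A \emph{structure} is a nonempty family $\cC$ of finite matrices with entries in $[0,1]$ that is closed under deleting, duplicating and permuting items or users, and under entrywise limits. Closure under limits costs nothing, since the regret of any algorithm is continuous in $\rho$. Every latent-variable model $\rho_{iu}=f(x_u,y_i)$ generates a structure, as does every family of such models.

For $\delta\in(0,1)$, the \emph{cold-start time} $\tau_\delta(m,n)$ of $\cC$ is the least integer $\tau_0\ge1$ with the following property: for every $T\ge\tau_0m$, some algorithm has regret at most $\delta T$ on all $n\times m$ matrices of $\cC$. Regret never exceeds $mn$, so $\tau_\delta(m,n)\le\lceil n/\delta\rceil$.

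Let $D_q(a,b,c)$ be the $q\times q$ matrix with $a$ above the diagonal, $b$ on it, and $c$ below it. We say that $\cC$
\begin{itemize}
\item is \textbf{unstructured} if, for some $a<b$, it contains every matrix with entries in $\{a,b\}$;
\item has a \textbf{niche} if, for some $a<b$, it contains $D_q(a,b,a)$ for all $q$;
\item has a \textbf{ladder} if, for some $b>\max\{a,c\}$, it contains $D_q(a,b,c)$ for all $q$;
\item has a \textbf{disguise} if, for some $c<a<b$, it contains $\left(\begin{smallmatrix}a&a\\ b&c\end{smallmatrix}\right)$, where rows are items.
\end{itemize}
An unstructured family has a niche, and a niche is a ladder. The four types in the introduction therefore partition all structures. In a niche, a miss says nothing about where the user's favourite items are. In a ladder with $a\ne c$, it indicates a direction. In a disguise, a divisive item can be exactly as popular as an item on which users agree.

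\textbf{Examples of type 1.} Matrices of bounded rank have no ladder. Indeed, their user vectors lie in the unit ball of a normed space of bounded dimension, which cannot contain arbitrarily many separated points. This covers the three models of \cite{ariu}, as well as the soft clusters and linear rewards proposed there for future work, with no incoherence assumption. Continuous kernels on compact metric spaces are of type 1 by a similar packing argument. Disguises may be present: the condition that produces an $m\log(T/m)$ regret in \cite[Theorem 3]{ariu} is an instance. Structures with only two success rates, one for liked and one for disliked items, never have a disguise.

\textbf{An example of type 2.} Let $x_u\in\mathbb R$ be a skill and $y_i\in\mathbb R$ a difficulty. Let $\rho_{iu}$ be $a$, $b$ or $c$ according as $y_i<x_u$, $y_i=x_u$ or $y_i>x_u$, where $a\ne c$ and $b>\max\{a,c\}$. There is a ladder. A niche with background $a$ would require $y_1<x_2\le y_2<x_1\le y_1$, and background $c$ is excluded symmetrically.

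\textbf{Examples of type 3.} Call $\cC$ \emph{semialgebraic} if it is generated by a kernel $f$ on $\mathbb R^d\times\mathbb R^d$ such that each set $\{f\ge t\}$ is semialgebraic. Such a structure is never unstructured (Appendix~\ref{app:efc}). The ideal-point model $f(x,y)=e^{-(x-y)^2}$ on $\mathbb R$ has a niche. So does logistic factorization, $f(x,y)=1/(1+e^{-\langle x,y\rangle})$, for $d\ge3$: take $x_u=s(\cos\theta_u,\sin\theta_u,-1)$ and $y_i=(\cos\theta_i,\sin\theta_i,1)$, and let $s\to\infty$.

\subsection{Preliminaries -- Lists and item selection}

To \emph{ask} a visitor about item $i$ means to recommend $i$ if she has not seen it. Otherwise we read her stored rating and recommend any available item. In both cases we obtain $X_{iu}$.

Let $\tau\ge1$ and $k=n\wedge\lfloor\tau\rfloor$. For $z\in\mathbb R^n$, let $\tp(z)$ be the average of its $k$ largest coordinates. Our algorithms explore for $L$ rounds and assign a list $S_u$ of $k$ items to each user. They then \emph{commit}: they recommend unseen items from $S_u$ whenever possible. Define
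\[
v(S)=\frac1{mk}\sum_u\sum_{i\in S_u}\rho_{iu},\qquad v^*=\frac1m\sum_u\tp(\rho_{\cdot u}),
\]
and call $v^*-\EE v(S)$ the \emph{loss} of the exploration.

\begin{lemma}\label{lem:commit}
Such an algorithm has regret at most $T(v^*-\EE v(S))+L+2m\sqrt\tau$.
\end{lemma}

The next lemma selects good items using a bounded number of rounds per item on average.

\begin{lemma}[Halving]\label{lem:halving}
Suppose that each of $n$ items has a score in $[0,1]$, and that $s$ fresh rounds estimate any chosen score with mean absolute error at most $s^{-1/2}$. For any $k\le n$ and $\xi\in(0,1]$, one can select $k$ items whose expected average score is within $\xi$ of the best possible, in at most $c_0n/\xi^4$ rounds. Here $c_0$ is an absolute constant.
\end{lemma}

\section{Regret Lower Bounds}

We distinguish two obstacles. The first is the need to learn each user's taste, and no number of other users removes it. The second is the need to learn the catalogue from a limited population. The proofs are in Appendix~\ref{app:lower}.

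\subsection{Arbitrary populations}

For each of the first three patterns, let $\Delta>0$ be the gap between $b$ and the largest other value in the pattern.

\begin{theorem}\label{th:low}
Let $n$ be large enough and $m$ be arbitrary. Let $\tau=\lfloor\frac14\log_2n\rfloor$ if $\cC$ has a ladder, $\tau=\lfloor\sqrt n/4\rfloor$ if it has a niche, or $\tau=\lfloor n/8\rfloor$ if it is unstructured. In each case, at $T=\tau m$ every algorithm has regret at least $\Delta T/4$ on some $n\times m$ matrix of $\cC$. Hence $\tau_\delta(m,n)>\tau$ for $\delta<\Delta/4$.
\end{theorem}

\subsection{Limited populations}

\begin{theorem}\label{th:pop}
(a) If $\cC$ has a disguise, there is $\delta>0$ such that $\tau_\delta(m,n)\to\infty$ whenever $m/n^2\to0$.\\
(b) For all $A\ge1$ and $\alpha\in(0,1/2)$, some structure of type 3 satisfies $\tau_{1/5}(m,n)\ge n^{1-\alpha}/2$ for all large $n$ and all $m\le n^A$.
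\end{theorem}

\section{Algorithms}

All algorithms take only $m,n,T,\delta$ as inputs, and we set $\gamma=\delta/60$. If $k=n$, they commit at once. In the theorems, $C$ and $D$ depend only on $\cC$ and $\delta$.

The first two algorithms build a \emph{questionnaire}: a decision tree that asks a user about at most $h$ items. We identify it with a partition $\cP$ of $\{0,1\}^n$ into at most $2^h$ subcubes, called \emph{segments}. A segment \emph{fixes} the items asked on the way to it. Questions are asked during windows of rounds. A user who has not finished at the end of a window is \emph{late}, and this status is kept until the next window.

For $A\subset\{0,1\}^n$, let $F(A)$ be the fraction of the $m$ users who are not late and have $X_{\cdot u}\in A$. The \emph{profile} of item $i$ is the vector
\[
\varphi_i=(\varphi_i(A))_{A\in\cP},\qquad \varphi_i(A)=F(A\cap\{x_i=1\}).
\]
Given $X$ and the past, asking the next visitor about $i$ yields an unbiased sample of $\varphi_i$.

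Both algorithms have an integer precision parameter $r$ and a population condition. We pad exploration to its worst-case length $L$, and call $r$ \emph{admissible} if $L\le\gamma T$ and the population condition holds. The algorithms use the largest admissible $r$, and output arbitrary lists if there is none. Both run in time polynomial in $m,n,T$.

\subsection{Structures with no ladder and no disguise}

A questionnaire is improved by asking about an item that still divides the users of a segment. One rating per user reveals the popularity of an item, but not whether it is divisive. In the absence of a disguise, however, any item with the same profile as a divisive item is itself divisive. It is then enough to ask about one item of each profile.

\textbf{The Explore-Profile-and-Commit algorithm (EPC).} Let $h_0=0$, $h_{\ell+1}=h_\ell+(r2^{h_\ell}+1)^{2^{h_\ell}}$, and $h=h_r$. The population condition is
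\begin{equation}\label{eq:pop1}
m\ge8r^24^h(h+3)\log(2n+1).
\end{equation}

(a) \textbf{Questionnaire phase.} Start with $J_0=\emptyset$. For $\ell=0,\dots,r$, let $\cP_\ell$ be the partition by the ratings of the items in $J_\ell$, and ask about these items in a window of $(2h+4r)m$ rounds. If $\ell<r$, let $p=|\cP_\ell|$ and do the following for each $z\in\{0,\frac1{rp},\dots,1\}^p$. Use Halving, with accuracy $1/(rp)$ and scores $1-\|\varphi_i-z\|_1/p$, to select one item outside $J_\ell$. Add all selected items to $J_\ell$ to form $J_{\ell+1}$. Thus $|J_\ell|\le h_\ell$.

(b) \textbf{List phase.} For each final segment $A$, use Halving, with accuracy $2^{-h}/r$ and scores $\varphi_i(A)$, to select $k$ items. Give this list to the users of $A$ who are not late, and arbitrary lists to late users. Then commit.

\begin{theorem}\label{th:epc}
If $\cC$ has no ladder and no disguise, then $R^{\mathrm{EPC}}(T)\le\delta T$ for all $\rho\in\cC$, whenever $m\ge n$ and $T\ge Cm$.
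\end{theorem}

\subsection{Structures with no niche}

In general, divisive items are detected through the correlation of two ratings by the same user. For a nonnegative $2\times2$ table $p$, let
\[
w(p)=\frac{|p_{11}p_{00}-p_{10}p_{01}|}{p_{00}+p_{01}+p_{10}+p_{11}},\qquad w(0)=0.
\]
This is the mass of the table times the absolute covariance of its normalization.

\textbf{The Explore-Decorrelate-and-Commit algorithm (EDC).} The number of levels is $H=r$ in the short version, and $H=r\lceil\log n\rceil$ in the long version. Let $h=2H$. The population condition, which implies \eqref{eq:pop1}, is
\begin{equation}\label{eq:pop2}
m\ge400\,r^4\,32^h\,n^2\log n.
\end{equation}

(a) \textbf{Questionnaire phase.} Let $\cP_0$ be the trivial partition. There are windows $\ell=0,\dots,H$, each of $8rm$ rounds. At the start of window $\ell$, four questions are appended to each user's queue. The first two lead from her segment in $\cP_{\ell-1}$ to her segment in $\cP_\ell$, and are arbitrary if $\ell=0$. The other two form a fresh uniformly random ordered pair of distinct items. Each visit answers the oldest question. A user is late if her queue is nonempty at the end of the window.

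After window $\ell<H$, for $A\in\cP_\ell$ and $i\ne j$, count the users in $A$ who are not late, drew the pair $(i,j)$, and gave the ratings $(x,y)$. Multiply this $2\times2$ table by $n(n-1)/m$ and apply $w$ to obtain $\hat w_A(i,j)$. The \emph{global pair} $(i,j)$ maximizes $\sum_A\hat w_A(i,j)$. The \emph{local pair} $(i_A,j_A)$ maximizes $\hat w_A$. Form $\cP_{\ell+1}$ by splitting each $A$ on the items $j$ and $j_A$.

(b) \textbf{List phase.} Proceed as in EPC.

\begin{theorem}\label{th:edc}
We have $R^{\mathrm{EDC}}(T)\le\delta T$ for all $\rho\in\cC$ in each of the following cases.\\
(a) The short version is used, $\cC$ has no ladder, $m\ge Cn^2\log n$, and $T\ge Cm$.\\
(b) The long version is used, $\cC$ has no niche, $m\ge n^C$, and $T\ge Cm\log n$.
\end{theorem}

\subsection{Structures of type at most 3}\label{sec:efc}

With a niche, we explore at random. A user who tries of order $\tau$ random items meets of order $\tau^2/n$ of her best $\tau$ items. This is the origin of the order $\sqrt n$.

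Consider matrices with entries in $\gamma\mathbb Z\cap[0,1]$. For $2\le b\le n$, cut the catalogue into $\lceil n/b\rceil$ consecutive blocks of at most $b$ items. Let $\cM_{b,d}$ consist of the matrices with at most $b^d$ distinct user vectors on each block. Let $\cM'_d$ consist of those whose $(i,u)$ entry is a function of the signs of $d$ polynomials of degree at most $d$ at $(x_u,y_i)$, for some polynomials and some points $x_u,y_i\in\mathbb R^d$. For all $b$ and all $d\ge1$, spread a weight $1/(2b^2d(d+1))$ uniformly over $\cM_{b,d}$, and a weight $1/(2d(d+1))$ over $\cM'_d$. Let $\omega(M)$ be the total weight of $M$, so that $\sum_M\omega(M)\le1$. Let $S^M$ assign to each user her $k$ best items according to $M$.

\textbf{The Explore-Fit-and-Commit algorithm (EFC).}

(a) \textbf{Exploration phase.} For $L=\lfloor\gamma T\rfloor$ rounds, ask the visitor about a uniformly random item $j_t$. Set $\Lambda=Lk/n$ and $\hat v(S)=\Lambda^{-1}\sum_{t\le L}X_{j_tu_t}\mathbf 1\{j_t\in S_{u_t}\}$.

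(b) \textbf{Fitting phase.} Let $x_M=\log\frac4{\gamma\omega(M)}$ and $\beta_M=3\sqrt{x_M/\Lambda}+x_M/\Lambda$. Commit to the lists $S^M$ that maximize $\hat v(S^M)-\beta_M$.

\begin{theorem}\label{th:efc}
If $\cC$ is not unstructured, then $R^{\mathrm{EFC}}(T)\le\delta T$ for all $\rho\in\cC$, whenever
\[
b:=\min\{n,\lfloor m^{1/(D+1)}\rfloor\}\ge2\qquad\text{and}\qquad T\ge Cmn\sqrt{\log b/b}.
\]
In particular, $T\ge Cm\sqrt{n\log n}$ suffices when $m\ge n^{D+1}$. If $\cC$ is semialgebraic, it suffices for all $m\ge n$.
\end{theorem}

\subsection{One algorithm for all structures}

\textbf{The Run-All-and-Validate algorithm (RAV).} Run in turn the explorations of EPC, both versions of EDC, and EFC. Test each of the four resulting assignments for $\lceil\gamma T\rceil$ rounds, by asking the visitor about a uniformly random item of her list. Commit to the assignment with the highest average rating.

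\begin{theorem}\label{th:all}
RAV satisfies all the guarantees of Theorems \ref{th:epc}, \ref{th:edc} and \ref{th:efc}. Moreover:\\
(a) For every structure and every sufficiently small $\delta$, the cold-start time has the order given in the table of the introduction.\\
(b) The quantity $\sup_{m\ge n}\tau_\delta(m,n)$ is finite for all $\delta$ if and only if $\cC$ has no ladder and no disguise.
\end{theorem}

Finally, fix $\varepsilon\in(0,1/8]$, and let $\theta_u$ be the $\lceil\varepsilon n\rceil$-th largest success rate of user $u$. The \emph{satisficing regret} is $\EE\sum_t(\theta_{u_t}-\rho_{i_tu_t})_+$. It extends the criterion of \cite{ariu} to users with different tastes.

\begin{corollary}\label{cor:sat}
The minimax satisficing regret over $\cC$ is $o(T)$ along every sequence with $m\to\infty$, $T/m\to\infty$ and $T=o(mn)$, if and only if $\cC$ is not unstructured.
\end{corollary}

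\section{Conclusion}

The order of the cold-start time is determined by a few forbidden submatrices, and it can be reached without knowing which of them occur. Several questions remain. A factor $\sqrt{\log n}$ separates our bounds for type 3, and EFC is not computationally efficient. For type 2, we do not know whether the exponent of the population must depend on the structure. It would also be useful to obtain good explicit constants from the size of the smallest excluded pattern.

\appendix

\section{Preliminaries: Proofs of Lemmas \ref{lem:commit} and \ref{lem:halving}}

Since $N_u\sim\mathrm{Bin}(T,1/m)$, we have
\begin{equation}\label{eq:visits}
\EE(N_u-\tau)_+=\EE(\tau-N_u)_+\le\sqrt\tau/2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:commit}]
The Oracle earns at most $k\tp(\rho_{\cdot u})+(N_u\wedge n-k)_+$ from user $u$. If $u$ makes $L_u$ visits during exploration, at most $(k-N_u)_++L_u$ items of $S_u$ are never shown to her. Her regret is thus at most
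\[
k\tp(\rho_{\cdot u})-\sum_{i\in S_u}\rho_{iu}+|N_u-\lfloor\tau\rfloor|+L_u.
\]
Sum over $u$, and use $mk\le T$ and \eqref{eq:visits}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:halving}]
Suppose that $n_j>k$ items remain at step $j\ge1$. Let $\epsilon_j=(0.9)^j\xi/60$. Estimate each remaining score with $\lceil\epsilon_j^{-4}\rceil$ rounds, and keep the $n'=\max\{k,\lfloor n_j/2\rfloor\}\ge n_j/3$ items with the best estimates. As $n_j\le n2^{1-j}$ and $2(0.9)^4>1$, the total number of rounds is $O(n/\xi^4)$.

Call an item bad at step $j$ if its error exceeds $\epsilon_j$. This has probability at most $\epsilon_j$. Let $B$ be the number of bad items, and let $O$ be the best $k$ items before the step. Replace the discarded members of $O$ by distinct kept items outside $O$, using bad ones only when necessary. The number of bad replacements is at most
\[
\min\{k,(B+k-n')_+\}\le kB/n',
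\]
whose mean is at most $3k\epsilon_j$. The expected number of bad members of $O$ is at most $k\epsilon_j$. A replacement loses at most $2\epsilon_j$ if neither item is bad, and at most $1$ otherwise. So the best average of $k$ scores drops by at most $6\epsilon_j$ in expectation, and $\sum_j6\epsilon_j\le\xi$.
\end{proof}

Let $v_X(S)$ be defined as $v(S)$, with $X$ in place of $\rho$. If $S$ is determined after $L$ rounds, then
\begin{equation}\label{eq:XS}
\EE|v_X(S)-v(S)|\le\frac L{mk}+\frac1{\sqrt k}.
\end{equation}
Indeed, at most $L$ ratings have been revealed. Given the history, the others are independent with means $\rho_{iu}$.

\section{Fundamental limits: Proofs of Theorems \ref{th:low} and \ref{th:pop}}\label{app:lower}

We draw $\rho$ at random and bound the average regret from below. Throughout, $\tau\ge4$ is an integer and $T=\tau m$. By \eqref{eq:visits}, $\EE[N_u\wedge\tau]\ge3\tau/4$ and $\EE(N_u-2\tau)_+\le\tau/4$.

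Let $B_u$ be the number of items with $\rho_{iu}=b$. Call a recommendation of such an item a \emph{hit}, and let $H_u$ be the number of hits of $u$. Exchanging her other recommendations for missed items of rate $b$ shows that her regret is at least
\begin{equation}\label{eq:hits}
\Delta\,(N_u\wedge B_u-H_u).
\end{equation}

\textbf{Ladders and niches.} Split the items into $q=\lfloor n/\tau\rfloor$ fixed blocks of size at least $\tau$. Give each user an independent uniform label in $[q]$. Let $\rho_{iu}$ be the entry of $D_q(a,b,c)$ indexed by the block of $i$ and the label of $u$. Then $\rho\in\cC$ and $B_u\ge\tau$. We claim that $u$ has a hit in her first $2\tau$ visits with probability at most $1/8$. This gives $\EE H_u\le2\tau/8+\tau/4=\tau/2$, and \eqref{eq:hits} yields a regret of at least $\Delta T/4$.

To prove the claim, condition on the arrivals, the randomness of the algorithm, and the labels and ratings of all other users. Each item shown to $u$ is then a function of her earlier ratings. Fewer than $4^\tau$ items can therefore appear in her first $2\tau$ visits. The probability of a hit is at most $4^\tau/q$, which is at most $1/8$ for $\tau=\lfloor\frac14\log_2n\rfloor$ and large $n$.

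For a niche, write $X_{iu}=\mathbf 1\{V_i\le\rho_{iu}\}$ with $V_i$ uniform on $[0,1]$, and condition also on the $V_i$. Up to her first hit, the run coincides with the run in which her ratings are $\mathbf 1\{V_i\le a\}$. That run does not depend on her label. The probability of a hit is thus at most $2\tau/q$, which is at most $1/8$ for $\tau=\lfloor\sqrt n/4\rfloor$.

\textbf{Independent entries.} Let the entries of $\rho$ be independent, equal to $b$ with probability $p\le1/4$ and to $a$ otherwise. Suppose that $np\ge12$, and let $\tau=\lfloor np/2\rfloor$. Each recommendation is a hit with probability $p$, so $\EE H_u\le\tau/4$. By Chebyshev's inequality, $B_u\ge\tau$ with probability at least $2/3$, independently of $N_u$. Hence $\EE[N_u\wedge B_u]\ge\tau/2$, and the regret is at least $\Delta T/4$. Taking $p=1/4$ completes the proof of Theorem \ref{th:low}.

\textbf{Proof of Theorem \ref{th:pop}(b).} For $d\ge2$, let $\cC$ consist of the binary matrices having no $d$ items on which the users display all $2^d$ patterns. This is a structure of type 3. Take independent entries as above, with $a=0$, $b=1$ and $p=n^{-\alpha}$. A union bound over $d$ items and $2^d$ users shows that $\rho\notin\cC$ with probability at most $n^{d+A2^d-\alpha d2^{d-1}}$. This tends to $0$ if $d$ is large enough. Since regret is at most $T$, some matrix of $\cC$ gives regret at least $T/4-o(T)$ at $\tau=\lfloor n^{1-\alpha}/2\rfloor$.

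\textbf{Proof of Theorem \ref{th:pop}(a).} Fix $\tau\ge4$, and let $p\in(0,1)$ solve $pb+(1-p)c=a$. Choose a uniformly random set $S$ of $\tau$ items. Items outside $S$ have rate $a$ for everyone. Each user independently has rate $b$ on all of $S$ with probability $p$, and rate $c$ on all of $S$ otherwise. Then $\rho\in\cC$.

Let $E$ be the event that some user receives two items of $S$. Given $S$, any history outside $E$ has the same probability as it would if all ratings were independent $\mathrm{Ber}(a)$ variables. So $\mathbb P(E)$ may be computed in that experiment, where the history is independent of $S$. This gives
\[
\mathbb P(E)\le\sum_u\EE\binom{N_u}2\frac{\tau^2}{n^2}\le\frac{m\tau^4}{2n^2}\to0.
\]
Outside $E$, a user with rate $b$ on $S$ has regret at least $(b-a)(N_u\wedge\tau-1)$. Every user's regret is nonnegative, so the total is at least $(b-a)(p/2-\mathbb P(E))T$. Take $\delta=(b-a)p/4$. Then eventually $\tau_\delta(m,n)>\tau$, and $\tau$ was arbitrary. \qed

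\section{Consequences of excluding a pattern}

In this section $U$ is a random user with an arbitrary law, and $\rho_i$ stands for $\rho_{iU}$. We write $\Pp$ and $\E$ for probability and expectation over $U$ and any variables drawn with it. Constants depend on $\cC$ and on the stated accuracy, but not on $\rho\in\cC$, its size, $k$, or the law of $U$.

\subsection{Small nets}

\begin{lemma}\label{lem:nets}
Suppose that $\cC$ is not unstructured. For each $\epsilon>0$ there are integers $K(\epsilon)$ and $D(\epsilon)$ such that:\\
(a) the items can be split into at most $K(\epsilon)$ groups, within which $\E|\rho_i-\rho_j|\le\epsilon$;\\
(b) the user vectors have a sup-norm $\epsilon$-net in $[0,1]^n$ of size at most $n^{D(\epsilon)}$, for $n\ge2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a quasi-polynomial bound, following \cite{abch}.} Fix $\eta>0$. There is an integer $q\ge1/\eta$ such that no matrix of $\cC$, rounded down to multiples of $1/q$, has $q$ items on which the users display all of $\{a,b\}^q$ with $b-a\ge\eta$. Otherwise, a convergent subsequence of the pairs $(a,b)$ would show that $\cC$ is unstructured.

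A \emph{cube} is a set of triples $(i,a_i,b_i)$, with distinct items $i$ and grid values satisfying $b_i-a_i\ge\eta$. A set of rounded user vectors \emph{displays} the cube if it realizes every element of $\prod_i\{a_i,b_i\}$. By the pigeonhole principle, a displayed cube has fewer than $d=q(q+1)^2$ triples. On $s$ items, at most $B^d$ cubes are therefore displayed, where $B=2s(q+1)^2$.

We claim that any $B^t$ rounded vectors at pairwise sup-distance at least $\eta$ display at least $2^t$ cubes. For $t=0$, count the empty cube. For $t\ge1$, form $B^t/2$ disjoint pairs of vectors. At least $B^{t-1}$ of the pairs are separated by the same triple $(i,a,b)$. By induction, the vectors with value $a$ at $i$ display at least $2^{t-1}$ cubes, and so do those with value $b$. None of these cubes involves $i$. Each cube displayed by both sets gives a further cube when $(i,a,b)$ is added. This proves the claim.

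Such a separated set therefore has size less than $B^{1+d\log_2B}$. So the user vectors on any $s\ge2$ items have a $2\eta$-net of size $\exp(O(\log^2s))$. The transposed structure is not unstructured either, so the same holds for item vectors on $s$ users.

\emph{Step 2: uniform convergence.} Consider the functions $i\mapsto\rho_{iu}$ and $i\mapsto|\rho_{iu}-\rho_{iu'}|$, over all users $u,u'$. For every $\eta$, they have $\eta$-nets of size $N=\exp(O(\log^2s))$ on any $s$ items. By symmetrization and the finite-class bound on Rademacher averages, the expected largest deviation of their averages over $s$ independent items from their means is at most $2\eta+2\sqrt{2\log(2N)/s}$. Hence there is $s=s(\epsilon)$ such that every law on the items has an $s$-tuple in its support reproducing all these means within $\epsilon$. We choose $s$ so that the same holds with users and items exchanged.

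\emph{Step 3: proof of (a).} Split $[0,1]^s$ into $K=\lceil1/\epsilon\rceil^s$ boxes of side at most $\epsilon$. Take the $s$-tuple of users given by Step 2, and group the items by the box containing their values on it. Within a group, $\E|\rho_i-\rho_j|\le2\epsilon$.

\emph{Step 4: proof of (b), following \cite{my,hks}.} For every $s$-tuple of items and every box, choose one user whose values on the tuple lie in the box, if there is one. This gives a set $\mathcal H$ of at most $Kn^s$ users. Fix any user $u$. By Step 2, for every law on the items, some $u'\in\mathcal H$ makes the mean of $|\rho_{iu}-\rho_{iu'}|$ at most $2\epsilon$. By the minimax theorem, there is a law of $u'$ on $\mathcal H$ under which this mean is at most $2\epsilon$ for every item $i$. Applying Step 2 to that law shows that $\rho_{\cdot u}$ is within $3\epsilon$, in sup norm, of the average of $s$ vectors from $\mathcal H$. There are at most $(Kn^s)^s$ such averages. Finally, replace $\epsilon$ by $\epsilon/3$.
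\end{proof}

\subsection{From small variances to good lists}

\begin{lemma}\label{lem:ladder}
Suppose that $\cC$ has no ladder. For each $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $\cP$ be any finite-valued observation drawn jointly with $U$, and let $\mu_i=\E[\rho_i\mid\cP]$. If all but $M$ items satisfy $\E\Var(\rho_i\mid\cP)\le\eta$, then
\[
\E\tp(\rho_{\cdot U})-\E\tp(\mu)\le4\gamma+M/k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We first find $\alpha>0$ such that, for every random threshold $\Theta\ge0$ drawn jointly with $U$, the set $J=\{i:\Pp(\rho_i>\Theta)\le\alpha\}$ satisfies
\begin{equation}\label{eq:rare}
\Pp(\exists i\in J:\rho_i>\Theta+\gamma)\le\gamma.
\end{equation}
Suppose that this fails for arbitrarily small $\alpha$. On the event in \eqref{eq:rare}, choose a witness $I\in J$. This event has a sub-event $E$, of probability at least $\gamma^2/3$, on which $\Theta$ lies in some interval $[t,t+\gamma/2]$. Draw $q$ independent copies $(I_s,U_s)$ of $(I,U)$ conditioned on $E$. Then $\rho_{I_sU_s}>t+\gamma$. For $s\ne s'$, the probability that $\rho_{I_sU_{s'}}>t+\gamma/2$ is at most $3\alpha/\gamma^2$. Taking $\alpha$ small shows that, for every $q$, $\cC$ contains a $q\times q$ matrix whose diagonal entries exceed all its other entries by at least $\gamma/2$.

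Fix $p\ge2$. Colour each pair $s<s'$ by the entries at $(s,s')$, $(s,s)$ and $(s',s)$, rounded down to multiples of $1/p$. For large $q$, Ramsey's theorem gives a monochromatic set of $p+1$ indices. Dropping the last one leaves a matrix of $\cC$ within $1/p$ of some $D_p(a_p,b_p,c_p)$ with $b_p\ge\max\{a_p,c_p\}+\gamma/2$. A convergent subsequence of $(a_p,b_p,c_p)$ produces a ladder, a contradiction.

\emph{Step 2.} Take $\eta=(\gamma\alpha/2)^2$ and set aside the $M$ exceptional items. The others satisfy $\E|\rho_i-\mu_i|\le\gamma\alpha/2$. Let $\theta$ be the $k$-th largest coordinate of $\mu$. Call a remaining item \emph{popular} if $\Pp(\mu_i>\theta)>\alpha/2$. Fewer than $k$ coordinates of $\mu$ exceed $\theta$, so there are at most $2k/\alpha$ popular items.

By Markov's inequality, every other remaining item has $\Pp(\rho_i>\theta+\gamma)\le\alpha$. Apply \eqref{eq:rare} with $\Theta=\theta+\gamma$. With probability at least $1-\gamma$, none of these items has $\rho_i>\theta+2\gamma$. On that event,
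\begin{align*}
k\tp(\rho_{\cdot U})&\le k(\theta+2\gamma)+\sum_i(\rho_i-\theta-2\gamma)_+\\
&\le k\theta+\sum_i(\mu_i-\theta)_++2\gamma k+M+\sum_{i\text{ popular}}|\rho_i-\mu_i|.
\end{align*}
The first two terms add up to $k\tp(\mu)$, and the last has mean at most $\gamma k$. The complementary event contributes at most $\gamma k$.
\end{proof}

\begin{lemma}\label{lem:niche}
Suppose that $\cC$ has no niche. For each $\gamma\in(0,1)$ there is $\eta>0$ with the following property. Let $\mu_i=\E\rho_i$. If all but $M$ items satisfy $\Var(\rho_i)\le\eta$, then $\E\tp(\rho_{\cdot U})-\tp(\mu)\le2\gamma+M/k$.
\end{lemma}

\begin{proof}
Let $J=\{i:\Var(\rho_i)\le\eta\}$. It suffices to show that $\Pp(\exists i\in J:\rho_i>\mu_i+\gamma)\le\gamma$. Suppose that this fails for arbitrarily small $\eta$. Fix $q$, take $\eta<\gamma/q^6$, and choose a witness $I\in J$ on this event. On a sub-event $E$ of probability at least $\gamma/q^2$, the pair $(\mu_I,\rho_I)$ lies in a square of side $1/q$. Let $(a_q,b_q)$ be one of its values on $E$, so that $b_q-a_q>\gamma$.

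Draw $q$ independent copies $(I_s,U_s)$ conditioned on $E$. For $s\ne s'$, Chebyshev's inequality bounds the probability that $|\rho_{I_sU_{s'}}-\mu_{I_s}|>1/q$ by $\eta q^4/\gamma<q^{-2}$. Some outcome therefore gives a matrix of $\cC$ within $2/q$ of $D_q(a_q,b_q,a_q)$. A convergent subsequence produces a niche, a contradiction.
\end{proof}

\subsection{Comparing items of equal popularity}

\begin{lemma}\label{lem:disguise}
Suppose that $\cC$ has no disguise. For each $\epsilon>0$ there is $C_\epsilon$ such that, for all items $i,j$,
\[
\Var(\rho_i)\le\epsilon+C_\epsilon\big(\Var(\rho_j)+|\E\rho_i-\E\rho_j|\big).
\]
\end{lemma}

\begin{proof}
The $2\times2$ matrices of $\cC$ form a compact set. So there is $\beta>0$ for which no items $i,j$ and users $u,u'$ satisfy all of
\[
|\rho_{ju}-\rho_{ju'}|\le2\beta,\qquad\rho_{iu}-\rho_{ju}\ge\epsilon/4,\qquad\rho_{iu'}-\rho_{ju'}\le-\epsilon/4.
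\]
Let $d=\rho_i-\rho_j$. The event $|\rho_j-\E\rho_j|\le\beta$ fails with probability at most $\Var(\rho_j)/\beta^2$. On this event, either $d<\epsilon/4$ throughout or $d>-\epsilon/4$ throughout. Hence
\[
\E|d|=|\E d|+2\min\{\E d_+,\E d_-\}\le|\E d|+\epsilon/2+2\Var(\rho_j)/\beta^2.
\]
Conclude with $\Var(\rho_i)\le2\Var(\rho_j)+2\E|d|$.
\end{proof}

\section{Performance guarantees of EPC and EDC: Proofs of Theorems \ref{th:epc} and \ref{th:edc}}\label{app:quest}

In all the upper bounds, taking $C$ large ensures $2m\sqrt\tau\le\gamma T$. If $k=n$, the loss is zero and Lemma \ref{lem:commit} concludes. From now on we assume $k=\lfloor\tau\rfloor<n$, so that $T\le2mk$. By Lemma \ref{lem:commit}, it suffices to show that the loss is at most $9\gamma$.

We prove this for every admissible $r\ge r_0$, where $r_0$ depends only on $\cC$ and $\gamma$. This is enough, because $r_0$ is itself admissible under the hypotheses when $C$ is large. For EPC, $L=O_{r_0}(m)$ since $n\le m$, and \eqref{eq:pop1} holds since $m\ge n>k$. For EDC, the hypotheses give \eqref{eq:pop2}, and then $L\le(8r_0(H+1)+c_0)m$.

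In both algorithms $L\ge2rhm$. Admissibility thus gives
\begin{equation}\label{eq:adm}
L/(mk)\le2\gamma,\qquad h/k\le\gamma/r,\qquad k\ge r.
\end{equation}

Let $U$ now be a uniform user, and let $Y$ be a fresh rating vector for $U$. The pair $(U,Y)$ is independent of the run. The symbols $\Pp,\E$ refer to this pair, with the run held fixed, while $\EE$ averages over the run. Conditioning on $\cP$ means conditioning on the segment containing $Y$, and $\Pp(A)$ means $\Pp(Y\in A)$. Define
\[
G(\cP)=v^*-\E\tp(\E[\rho_{\cdot U}\mid\cP])\in[0,1].
\]
Since $\tp$ is convex, refining $\cP$ does not increase $G$.

\subsection{Sampling errors and the list phase}

Let $\lambda$ be the fraction of late users after a given window. Then $\EE\lambda\le1/r$. For EPC, this follows from Chebyshev's inequality. For EDC, a late user must have made fewer than $4j$ visits in the last $j$ windows, for some $j\ge1$. By Chernoff's bound, this has probability at most $\sum_{j\ge1}e^{-jr}\le1/r$.

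Let $\zeta$ be the largest difference between $\Pp(A)$ and the fraction of users with $X_{\cdot u}\in A$, over all subcubes fixing at most $h+2$ items. There are at most $(2n+1)^{h+2}$ such subcubes. Hoeffding's maximal inequality and \eqref{eq:pop1} give $2^{h+2}\EE\zeta\le1/r$. For each such subcube,
\begin{equation}\label{eq:FP}
|F(A)-\Pp(A)|\le\zeta+\lambda(A),
\end{equation}
where $\lambda(A)$ is the fraction of users who are late and have $X_{\cdot u}\in A$.

Let $\cP$ be the final partition. If the segment $A$ does not fix $i$, then $\Pp(A\cap\{x_i=1\})=\Pp(A)\E[\rho_i\mid A]$. A segment fixes at most $h$ items, so \eqref{eq:FP} gives
\[
\sum_{A\in\cP}\tp\big((\varphi_i(A))_i\big)\ge v^*-G(\cP)-h/k-2^h\zeta-\lambda.
\]
By Lemma \ref{lem:halving}, $\EE v_X(S)$ is at least the mean of the left side minus $1/r$. With \eqref{eq:XS} and \eqref{eq:adm}, the loss is at most
\[
\EE G(\cP)+3/r+h/k+2\gamma+k^{-1/2}\le\EE G(\cP)+3\gamma
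\]
for large $r$. It therefore remains to find a level $\ell$ with
\begin{equation}\label{eq:goal}
\EE G(\cP_\ell)\le6\gamma.
\end{equation}

\subsection{Few questions can be informative}

\begin{lemma}\label{lem:progress}
Suppose that $\cC$ is not unstructured. Let $\cP_0,\dots,\cP_H$ be successive refinements. Let $i_\ell,j_\ell$ be items determined by the segment in $\cP_\ell$, and suppose that $\cP_{\ell+1}$ determines $Y_{j_\ell}$. Set $\kappa_\ell=\E|\Cov(\rho_{i_\ell},Y_{j_\ell}\mid\cP_\ell)|$. Then, for every $\epsilon>0$,
\[
\frac1H\sum_{\ell<H}\kappa_\ell\le\epsilon+\sqrt{D(\epsilon)\log n/H}.
\]
If no $i_\ell$ depends on the segment, this average is also at most $\epsilon+\sqrt{K(\epsilon)/H}$.
\end{lemma}

\begin{proof}
We use that $|\Cov(f,g)|\le\E|f|$ whenever $g$ takes values in $[0,1]$.

Let $Z$ be the point nearest to $\rho_{\cdot U}$ in the net of Lemma \ref{lem:nets}(b). Its entropy is at most $D(\epsilon)\log n$. Within a segment, $|\Cov(Z_i,Y_j)|$ is at most the total variation distance between the law of $(Z,Y_j)$ and the product of its marginals. The inequalities of Pinsker and Jensen give
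\[
\kappa_\ell\le\epsilon+\sqrt{I(Z;\cP_{\ell+1}\mid\cP_\ell)}.
\]
By the chain rule, these mutual informations sum to at most $D(\epsilon)\log n$. The Cauchy--Schwarz inequality gives the first bound.

For the second, choose a representative item in each group of Lemma \ref{lem:nets}(a). Let $\Phi_\ell$ be the sum of $\E[\E[\rho_g\mid\cP_\ell]^2]$ over the representatives $g$. Each term is nondecreasing in $\ell$, and $0\le\Phi_\ell\le K(\epsilon)$. Let $g$ represent $i_\ell$, and let $f=\E[\rho_g\mid\cP_{\ell+1}]$. Given $\cP_\ell$, the variables $\rho_g$ and $f$ have the same covariance with $Y_{j_\ell}$. Hence
\[
\kappa_\ell\le\epsilon+\sqrt{\E\Var(f\mid\cP_\ell)}\le\epsilon+\sqrt{\Phi_{\ell+1}-\Phi_\ell}.
\]
Apply the Cauchy--Schwarz inequality again.
\end{proof}

Below, $o(1)$ denotes a quantity that tends to $0$ as $r\to\infty$, uniformly over $\rho\in\cC$ and over the $m,n,T$ for which $r$ is admissible.

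\subsection{Proof of Theorem \ref{th:epc}}

Fix $\ell<r$, and write $\sigma_i=\E\Var(\rho_i\mid\cP_\ell)$ and $\mu_i=\E[\rho_i\mid\cP_\ell]$. Since $h<n$, some items lie outside $J_\ell$. Let $i$ maximize $\sigma_i$ among them, and denote the maximum by $\bar\sigma_\ell$.

Condition on $X$ and on the run up to the end of window $\ell$. There is a grid point $z$ with $\|\varphi_i-z\|_1\le1/r$. By Lemma \ref{lem:halving}, the item $j$ selected for $z$ has $\|\varphi_j-z\|_1\le2/r$ in expectation. Removing the conditioning, $\EE\|\varphi_i-\varphi_j\|_1\le3/r$. Neither item is fixed by $\cP_\ell$, so \eqref{eq:FP} gives
\[
\EE\,\E|\mu_i-\mu_j|\le3/r+2\,\EE[2^h\zeta+\lambda]\le7/r.
\]
Apply Lemma \ref{lem:disguise} to the conditional law of $U$ in each segment, and average. For every $\epsilon>0$,
\[
\EE\bar\sigma_\ell\le\epsilon+C_\epsilon(\EE\sigma_j+7/r).
\]
Now $\Cov(\rho_j,Y_j\mid\cP_\ell)=\Var(\rho_j\mid\cP_\ell)$, and $\cP_{\ell+1}$ determines $Y_j$. So $\sigma_j$ is the quantity $\kappa_\ell$ of Lemma \ref{lem:progress} with $i_\ell=j_\ell=j$, and its average over $\ell<r$ is $o(1)$. Since $\epsilon$ is arbitrary, the average of $\EE\bar\sigma_\ell$ is $o(1)$ too.

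Take $\eta$ from Lemma \ref{lem:ladder}. For large $r$, some level has $\EE\bar\sigma_\ell\le\gamma\eta$, and then $\bar\sigma_\ell\le\eta$ with probability at least $1-\gamma$. Lemma \ref{lem:ladder} with $M=h$ gives $\EE G(\cP_\ell)\le5\gamma+h/k\le6\gamma$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{th:edc}}

\textbf{The selected pairs are nearly optimal.} For $A\in\cP_\ell$ and $i\ne j$, let $w_A(i,j)=\Pp(A)|\Cov(Y_i,Y_j\mid A)|$. This covariance vanishes if $A$ fixes $i$ or $j$. Otherwise,
\begin{equation}\label{eq:cov}
\Cov(Y_i,Y_j\mid A)=\Cov(\rho_i,Y_j\mid A)=\Cov(\rho_i,\rho_j\mid A).
\end{equation}

Condition on $X$, the arrivals and the pairs drawn before window $\ell$. This determines $\cP_\ell$ and the late users. The pairs of window $\ell$ remain independent and uniform. Each entry of each rescaled table is then an unbiased estimate of the corresponding value of $F$. By Chernoff's bound, its error exceeds $\xi=2^{-h-2}/r$ with probability at most $2\exp(-m\xi^2/(3n^2))$. There are at most $2^{h+2}n^2$ entries. By \eqref{eq:pop2}, all errors are at most $\xi$ with probability at least $1-1/r$.

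The function $w$ is $1$-Lipschitz in $\ell_1$. Indeed, without the absolute value, its derivative in $p_{xy}$ is $(x-\bar x)(y-\bar y)$, where $\bar x,\bar y$ are the means under the normalized table. On the above event, \eqref{eq:FP} therefore gives
\[
\sum_A\max_{i\ne j}|\hat w_A(i,j)-w_A(i,j)|\le1/r+2^{h+2}\zeta+\lambda,
\]
and the right side has mean at most $3/r$. Define
\[
W_\ell^{\mathrm{glob}}=\max_{i\ne j}\sum_Aw_A(i,j),\qquad W_\ell^{\mathrm{loc}}=\sum_A\max_{i\ne j}w_A(i,j).
\]
By \eqref{eq:cov} and the choice of the pairs, both satisfy
\begin{equation}\label{eq:W}
\EE W_\ell\le\EE\kappa_\ell+7/r,
\end{equation}
where $\kappa_\ell$ is computed with the global pair or with the local pairs, respectively.

\textbf{Part (a).} Take $\eta$ from Lemma \ref{lem:ladder}. By \eqref{eq:W} and the second bound of Lemma \ref{lem:progress}, the average of $\EE W_\ell^{\mathrm{glob}}$ is $o(1)$. For large $r$, some level thus has $W_\ell^{\mathrm{glob}}\le\eta/4$ with probability at least $1-\gamma$. Suppose that this event occurs.

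Discard the items that the segment of $Y$ fixes with probability more than $\eta/2$. There are at most $2h/\eta$ of them. Group the rest by Lemma \ref{lem:nets}(a) at accuracy $\eta/2$, and discard the at most $K(\eta/2)$ items that are alone in their group. Every remaining item $i$ has a partner $j\ne i$ in its group, and
\[
\E\Var(\rho_i\mid\cP_\ell)\le\E\Cov(\rho_i,\rho_j\mid\cP_\ell)+\E|\rho_i-\rho_j|\le\frac\eta4+\frac\eta4+\frac\eta2.
\]
Here we used \eqref{eq:cov} on the segments that fix neither item. The other segments have total mass at most $\eta$, and covariances are at most $1/4$. Lemma \ref{lem:ladder} gives $\EE G(\cP_\ell)\le5\gamma+(2h/\eta+K(\eta/2))/k$. By \eqref{eq:adm}, this implies \eqref{eq:goal} for large $r$.

\textbf{Part (b).} Take $\eta$ from Lemma \ref{lem:niche}. Since $H\ge r\log n$, the first bound of Lemma \ref{lem:progress} and \eqref{eq:W} show that the average of $\EE W_\ell^{\mathrm{loc}}$ is $o(1)$. For large $r$, choose a level with $\EE W_\ell^{\mathrm{loc}}\le\gamma\eta/2$. The segments in which $|\Cov(Y_i,Y_j\mid A)|>\eta/2$ for some $i\ne j$ have expected total mass at most $\gamma$.

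In any other segment $A$, group the unfixed items by Lemma \ref{lem:nets}(a) at accuracy $\eta/2$, under the conditional law of $U$. By \eqref{eq:cov}, an item that is not alone in its group has $\Var(\rho_i\mid A)\le\eta/2+\eta/2$. So Lemma \ref{lem:niche} applies in $A$ with $M=h+K(\eta/2)$. It gives $\EE G(\cP_\ell)\le3\gamma+(h+K(\eta/2))/k$, and \eqref{eq:goal} follows for large $r$. \qed

\section{Performance guarantees of EFC: Proof of Theorem \ref{th:efc}}\label{app:efc}

As in Appendix \ref{app:quest}, we assume $k=\lfloor\tau\rfloor<n$ and show that the loss is at most $9\gamma$. We have $\gamma mk^2/(2n)\le\Lambda\le mk$.

\textbf{Estimation.} Fix lists $S$ and $x>0$. Given $X$, the variable $\Lambda\hat v(S)$ is binomial with mean $\Lambda v_X(S)\le\Lambda$. The inequalities of Bernstein and Hoeffding give
\[
|\hat v(S)-v_X(S)|\le\sqrt{2x/\Lambda}+x/\Lambda,\qquad|v_X(S)-v(S)|\le\sqrt{x/(2mk)},
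\]
each with probability at least $1-2e^{-x}$. So with probability at least $1-\gamma$, we have $|\hat v(S^M)-v(S^M)|\le\beta_M$ for all $M$. On that event, the chosen lists have value at least $v(S^M)-2\beta_M$ for every $M$.

If $M$ is entrywise within $2\gamma$ of $\rho$, then $v(S^M)\ge v^*-4\gamma$, and the loss is at most $5\gamma+2\beta_M$. It suffices to find such an $M$ with
\begin{equation}\label{eq:code}
k^2\ge C'\,n\,x_M/m,
\end{equation}
where $C'=C'(\gamma)$ is large enough to force $\beta_M\le2\gamma$.

\textbf{General structures.} Let $D=D(\gamma)$. Apply Lemma \ref{lem:nets}(b) on each block, and round the net points down to multiples of $\gamma$. (A block with one item is handled by duplicating it.) This gives $M\in\cM_{b,D}$ within $2\gamma$ of $\rho$. A member of $\cM_{b,D}$ is specified by $b^D$ vectors on each block and one index for each user and block. Since $b^{D+1}\le m$,
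\[
\log|\cM_{b,D}|\le nb^D\log(2/\gamma)+m\lceil n/b\rceil D\log b=O(mn\log b/b).
\]
The same bound holds for $x_M$, so \eqref{eq:code} follows from $\tau\ge Cn\sqrt{\log b/b}$.

\textbf{Semialgebraic structures.} Every $\rho\in\cC$ is within $\gamma$ of a matrix $(f(x_u,y_i))$. Rounding the latter down to multiples of $\gamma$ involves finitely many sets $\{f\ge t\}$. It therefore gives some $M\in\cM'_d$, with $d$ depending only on $f$ and $\gamma$.

By Warren's theorem \cite{warren}, in the form of \cite{gj}, any $s$ polynomials of degree at most $g$ in $N$ real variables realize at most $(8egs)^N$ sign vectors in $\{-,0,+\}^s$. Apply this with $s=dmn$ and $g=d+1$, taking as variables both the points and the coefficients of the polynomials. Then $N=d(m+n)+O(1)$, and
\[
\log|\cM'_d|=O((m+n)\log(mn)).
\]
This holds for every $\gamma$, whereas an unstructured family contains $2^{mn}$ matrices at a fixed distance from each other. So $\cC$ is not unstructured, and the previous case covers $m\ge n^{D+1}$. For $n\le m<n^{D+1}$, we have $x_M=O(m\log n)$, and \eqref{eq:code} follows from $\tau\ge C\sqrt{n\log n}$. \qed

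\section{The classification: Proofs of Theorem \ref{th:all} and Corollary \ref{cor:sat}}

\begin{proof}[Proof of Theorem \ref{th:all}]
Again assume $k<n$. Each exploration uses only the answers to its own questions. Asking returns $X_{iu}$ whatever was recommended before, so each exploration has the same law as when it is run alone. Under the hypotheses of any of Theorems \ref{th:epc}--\ref{th:efc}, one of the four thus has loss at most $9\gamma$.

The explorations take at most $4\gamma T$ rounds in total. Given $X$ and the lists $S$, their test is an average of independent Bernoulli variables with mean $v_X(S)$. By \eqref{eq:XS}, it estimates $v(S)$ with mean absolute error at most
\[
8\gamma+k^{-1/2}+(\gamma T)^{-1/2}\le9\gamma
\]
when $C$ is large. Choosing the best test result loses at most the sum of the four errors. The final loss is therefore at most $45\gamma$. The tests take at most $8\gamma T$ rounds, so Lemma \ref{lem:commit} bounds the regret by $(45+12+1)\gamma T\le\delta T$.

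For (a), the lower bounds are Theorem \ref{th:low}. The upper bounds are Theorems \ref{th:edc} and \ref{th:efc}, together with $\tau_\delta\le\lceil n/\delta\rceil$. For (b), sufficiency is Theorem \ref{th:epc}. Necessity follows from Theorems \ref{th:low} and \ref{th:pop}(a) with $m=n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sat}]
Suppose that $\cC$ is not unstructured, and fix $\delta$. Choose uniformly a sub-catalogue of $n'=\lceil2\tau/\varepsilon\rceil$ items; eventually $n'\le n$. Run EFC on it, and recommend arbitrary items to users who exhaust it. Since $m,n'\to\infty$ and $n'/\tau$ is bounded, Theorem \ref{th:efc} eventually bounds the regret within the sub-catalogue by $\delta T$.

Let $B_u$ be the number of its items with $\rho_{iu}\ge\theta_u$. This variable is hypergeometric with mean at least $2\tau$, so $\mathbb P(B_u<\tau)\le2/\tau$ by Chebyshev's inequality. For $j\le N_u\wedge B_u$, the $j$-th best rate in the sub-catalogue is at least $\theta_u$. It is also at least the $j$-th best rate that $u$ receives from the sub-catalogue. Her satisficing regret is therefore at most her regret within the sub-catalogue plus $(N_u-B_u)_+$. By \eqref{eq:visits}, the total is at most $\delta T+m(\sqrt\tau+2)$ in expectation. As $\delta$ is arbitrary, the minimax satisficing regret is $o(T)$.

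If $\cC$ is unstructured, take the independent entries of Appendix \ref{app:lower} with $p=1/4$. Since $\varepsilon\le1/8$, we have $\theta_u=b$ with probability tending to $1$. In expectation, all but $o(T)$ rounds recommend an item, and each recommended item has rate $a$ with probability $3/4$. The satisficing regret is thus at least $(3/4-o(1))(b-a)T$.
\end{proof}

\end{document}
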